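# A Staircase Law for the High-SNR Error Exponent of Partial Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract—** Reeves and Gastpar showed that all but a fraction $\alpha$ of the support of a signal with $k=\Omega n$ non-zero entries can be recovered from $m=\rho n$ noisy Gaussian projections at bounded signal-to-noise ratio (SNR), with error probability $e^{-nc}$. This paper finds the best exponent $c$, up to an additive constant, as the SNR grows. Suppose that the estimator may output $\lambda k$ indices, that $\ell<\lambda/(1-\alpha)<\ell+1$ for an integer $\ell\ge1$, and that $(\ell+1)\Omega\le1$. For signals whose non-zero entries are bounded away from zero, the exponent is $\frac{\ell}{2}(\rho-\Omega)_+\log\mathrm{SNR}+O(1)$. For Gaussian entries, the same coefficient is capped at $\alpha\Omega/2$. When the matrix is fixed and the signal is the worst one in the first class, the rate $\rho=(1+1/\ell)\Omega$ is a sharp threshold. Above it, the best exponent is linear in the SNR. Below it, provided $(3\ell+2)\Omega\le1$, no matrix of bounded power has vanishing error probability.

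## I. INTRODUCTION

In support recovery, one observes noisy linear samples
$$y=\Phi x+w \tag{1}$$
of a sparse vector $x\in\mathbb R^n$ and tries to locate its non-zero entries. Reeves and Gastpar [1] studied the regime in which the sparsity $k=\Omega n$ and the number of samples $m=\rho n$ are both linear in $n$. They showed that a bounded SNR rules out perfect recovery, but permits recovery with a fraction $\alpha$ of errors.

Their notion of reliability requires the error probability to be at most $e^{-nc}$ for some $c>0$, for each signal, over the draw of the matrix and the noise. We ask how far this guarantee can be improved. How large can $c$ be, and when can one matrix serve all signals?

Both answers depend on the distortion through an integer $\ell$. It is the number of disjoint supports that one estimate can cover to the required accuracy. In the setting of [1], $\ell=\lfloor1/(1-\alpha)\rfloor$. Away from the jumps of $\ell$, and for $(\ell+1)\Omega\le1$, we prove the following.

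- **The exponent is a staircase.** For Gaussian matrices and the bounded signal class of [1], the best exponent is $\frac\ell2(\rho-\Omega)_+\log\mathrm{SNR}+O(1)$. It is attained by fitting an $\ell$-dimensional subspace to all sparse explanations of the samples. The maximum likelihood (ML) estimator of [1] attains only the first step (Theorems 1–3).

- **Fixed matrices have a critical rate.** If $\rho>(1+1/\ell)\Omega$, a typical Gaussian matrix works for every signal in the bounded class at finite SNR, even under adversarial noise. If $\rho<(1+1/\ell)\Omega$ and $(3\ell+2)\Omega\le1$, no matrix of bounded power does (Theorem 4).

- **Stochastic signals have a second bottleneck.** For Gaussian amplitudes, the coefficient of $\log \mathrm{SNR}$ is $\frac12\min\{\alpha\Omega,\ell(\rho-\Omega)_+\}$. Designing the matrix under a power constraint can raise it by at most $O(\Omega^2)$ (Theorem 5).

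The model, earlier work and the estimator are in Section II. The results are stated in Section III and proved in Section IV.

## II. PROBLEM FORMULATION AND RELATED WORK

Fix $\Omega,\rho\in(0,1)$ and put $k=\lfloor\Omega n\rfloor$ and $m=\lfloor\rho n\rfloor$. The support $K$ of $x$ has exactly $k$ elements. The noise is $w\sim\mathcal N(0,\sigma^2I_m)$ with $0<\sigma\le1$. Unless it is said to be fixed, $\Phi$ has i.i.d. $\mathcal N(0,1/n)$ entries. The estimator knows $\Phi$, $k$ and $\sigma$.

We write $\Phi_j$ for a column and $\Phi_A$ for the columns indexed by $A$. The set of vectors with at most $k$ non-zero entries is $\mathcal S$. Unmarked norms are Euclidean or operator norms, and logarithms are natural.

### A. Related Work

The sampling rate needed for partial recovery was bounded in [1]–[4]. For i.i.d. signals, the limiting mutual information and mean-square error are now known [5], [6]. These results locate the region in which recovery is possible. They do not identify the best error exponent inside it.

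Pairwise bounds for exhaustive search [1], [7], [8] yield the achievable coefficient $\frac12(\rho-\Omega)$, and we do not claim that part as new. In fixed dimension, polynomial decay of the error with the SNR has been studied for exact classification of subspaces [9], [10], by analogy with diversity in fading channels. To our knowledge, the optimal exponent under a distortion constraint has not been determined.

The closest work on fixed matrices is in list decoding. Noiseless recovery of all $k$-sparse vectors needs $2k$ samples. The generalized Singleton bound [11] shows that lists of size $\ell$ need about $(1+1/\ell)k$ samples, and generic codes attain it [12]. This gives the noiseless form of Theorem 4(a). It does not give a converse for support recovery, because the competing words in that bound have heavily overlapping supports. Our converse produces disjoint supports of almost full size for every matrix. Our achievability result adds stability to noise, with constants independent of the dimension and of the dynamic range.

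We borrow three ideas. Confining a list to a low-dimensional subspace and counting dimensions by zero patterns come from list decoding [13], [14]. Removing bases successively comes from sparse connectivity certificates [15]. Maximum-volume bases are used as in barycentric spanners [16].

### B. Partial Support Recovery

Fix $\alpha\in(0,1)$ and $\lambda>1-\alpha$. An estimator outputs a set $\hat K$ with $|\hat K|\le\lambda k$, and it *errs* if
$$|K\setminus\hat K|>\alpha k .$$
The case $\lambda=1$ is the criterion of [1]. Other values of $\lambda$ describe the tradeoff between false positives and false negatives mentioned there.

Throughout the paper, $\ell\ge 1$ is an integer and we assume
$$\ell<\frac{\lambda}{1-\alpha}<\ell+1,\qquad(\ell+1)\Omega\le1. \tag{2}$$
Thus there is room for $\ell+1$ disjoint supports, and every output errs on at least one of them.

### C. Subspace Estimation

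For $\lambda=1$, the ML estimator of [1] selects the $k$ columns whose span is nearest to $y$. It commits to one explanation of the samples. Our estimator hedges among several, in two steps.

First, given a parameter $\tau>0$, it computes
$$\hat L\in\arg\min_{\dim L=\ell}\ \sup_{u\in\mathcal S}\ \frac{\operatorname{dist}(u,L)}{\|y-\Phi u\|+\tau}. \tag{3}$$
The objective is lower semicontinuous on a compact set, so the minimum is attained. The problem is semialgebraic, so the choice can be made measurable.

Second, it views the $n$ coordinates as linear functionals on $\hat L$. It chooses a maximum-volume basis $B_1$ for their span from among them, removes it, chooses a maximum-volume basis $B_2$ from those that remain, and so on. A basis is empty if the remaining functionals all vanish. The output is
$$\hat K=B_1\cup\dots\cup B_{\lfloor\lambda k/\ell\rfloor}. \tag{4}$$
Like ML, this estimator uses no knowledge of the signal class. We do not claim that it is efficient.

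## III. RESULTS

### A. Definitions

We use the two signal classes of [1], normalized so that $\mathrm{SNR}=\Omega/\sigma^2$.

- The *bounded class* $\mathcal B$ contains the vectors with $k$ non-zero entries, each of magnitude at least $1$. There is no upper bound on the entries. The error probability $P_e$ is the supremum over $x\in\mathcal B$.
- The *Gaussian class* $\mathcal G$ has a uniformly random support and i.i.d. $\mathcal N(0,1)$ non-zero entries. Here $P_e$ is averaged over $x$.

The exponent $E(\mathcal X)$ is the limit of $-\frac1n\log\inf P_e$, with the infimum over estimators. Every statement about an exponent applies to both the upper and the lower limit.

A fixed matrix is *admissible* if $\|\Phi\|_F^2\le2m$. A Gaussian matrix is admissible with probability tending to one. We define $E_{\rm fix}(\mathcal X)$ by taking the infimum over admissible fixed matrices as well.

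The strength of the smallest entries of $x$ is measured by
$$\gamma(\alpha,x)=\min_{U\subset K,\ |U|=\lceil\alpha k\rceil}\frac{\|x_U\|^2}{n\sigma^2},$$
which is $\mathrm{SNR}(x)\,\alpha\,g(\alpha,x)$ in the notation of [1].

Constants $C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $(\Omega,\rho,\alpha,\lambda)$. In particular, they do not depend on $n$, $\sigma$ or $x$. We take $n$ sufficiently large, and formulas for exponents refer to $\mathrm{SNR}\to\infty$.

### B. Error Exponent vs. Fractional Distortion

**Theorem 1 (Converse).** *Let the support be uniformly random. Let the non-zero entries be i.i.d., either uniform on $[1,2]$ or standard normal. Then every estimator errs with probability at least*
$$C^{-n}\sigma^{\ell(m-k)_++2\ell}.$$

**Theorem 2 (Achievability).** *Let $\rho>\Omega$. There is a constant $b$, depending only on $\ell$, such that for every $x$ with $k$ non-zero entries, the estimator (3)–(4) with $\tau=\sigma\sqrt n$ errs with probability at most*
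$$C^n\,\gamma(\alpha,x)^{-(\ell(m-k)-b)/2}.$$

We now specialize to the two classes.

#### 1) Bounded Signals

**Theorem 3.** *For Gaussian matrices,*
$$E(\mathcal B)=\frac\ell2(\rho-\Omega)_+\log\mathrm{SNR}+O(1). \tag{5}$$
*If $\lambda=1$ and $\rho>\Omega$, the ML estimator has exponent $\frac12(\rho-\Omega)\log\mathrm{SNR}+O(1)$, whatever the value of $\ell$.*

Theorem 1 uses a uniformly random support. Hence (5) also holds when the error is averaged over $K$, as in [1].

**Theorem 4 (Fixed Matrices).**

*(a) Let $\rho>(1+1/\ell)\Omega$. There is a constant $\eta>0$ such that, with probability tending to one, a Gaussian matrix has the following property. The estimator (3)–(4) with $\tau=\eta\sqrt n$ succeeds for every $x\in\mathcal B$ and every $w$ with $\|w\|\le\eta\sqrt n$. Moreover, $E_{\rm fix}(\mathcal B)=\Theta(\mathrm{SNR})$.*

*(b) Let $\rho<(1+1/\ell)\Omega$ and $(3\ell+2)\Omega\le1$. Then $P_e\ge e^{-C/\sigma^2}$ on $\mathcal B$ for every admissible matrix and every estimator. In particular, $E_{\rm fix}(\mathcal B)=0$ at every SNR.*

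In part (b), the worst case includes the choice of support. If the support is uniformly random and only the amplitudes are worst-case, the bound loses a factor $\binom nk$. The exponent then remains bounded as the SNR grows.

#### 2) Gaussian Signals

**Theorem 5.** *For Gaussian matrices,*
$$E(\mathcal G)=\frac12\min\{\alpha\Omega,\ \ell(\rho-\Omega)_+\}\log\mathrm{SNR}+O(1). \tag{6}$$
*For the best admissible matrices,*
$$E_{\rm fix}(\mathcal G)\le\frac12\min\Big\{\alpha\Omega,\ \ell(\rho-\Omega)_++\binom{\ell+1}{2}\frac{\Omega}{\lfloor1/\Omega\rfloor-\ell}\Big\}\log\mathrm{SNR}+O(1). \tag{7}$$

### C. Illustration of Results

The mechanism behind (5) is as follows. Each additional, linearly independent sparse explanation of the samples costs a factor of about $\mathrm{SNR}^{-(m-k)/2}$ in probability. An estimator can cover $\ell$ explanations, so forcing an error takes $\ell$ false ones in addition to the true one.

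The table lists some steps, for small $\Omega$ and $\rho>\Omega$.

| Output size | Distortion | Coefficient in (5) | Critical rate in Theorem 4 |
|---|---|---|---|
| $k$ | $0<\alpha<1/2$ | $(\rho-\Omega)/2$ | $2\Omega$ |
| $k$ | $1/2<\alpha<2/3$ | $\rho-\Omega$ | $3\Omega/2$ |
| $2k$ | $0<\alpha<1/3$ | $\rho-\Omega$ | $3\Omega/2$ |
| $3k$ | $0<\alpha<1/4$ | $3(\rho-\Omega)/2$ | $4\Omega/3$ |

The first row limits any improvement of [1]. For the bounded class, tolerating 49% errors gives the same leading exponent as tolerating 1%. For a fixed matrix, it saves no samples over exact noiseless recovery.

The steps are abrupt. Take $\Omega=0.02$ and $m=1.6k$, and ask for 99% of the support of every signal in $\mathcal B$. With $1.9k$ output indices, no admissible matrix is reliable at any SNR. With $2k$ output indices, a typical Gaussian matrix is reliable at finite SNR.

We have not determined the additive constants, the behavior outside (2), or the best exponent of non-Gaussian random matrices on $\mathcal B$ below the critical rate.

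## IV. ANALYSIS

Write $\Sigma_A=\sigma^2I_m+\Phi_A\Phi_A^T$. Let $K_0,\dots,K_\ell$ be disjoint $k$-sets. Let $p_i$ be the density of $y$, given $\Phi$, under some law for signals with support $K_i$. By (2), every estimator, randomized or not, satisfies
$$\sum_{i=0}^\ell \mathbb P\{\text{error}\mid K_i,\Phi\}\ge\int\min_ip_i(y)\,dy. \tag{8}$$

### A. Proof of Theorem 1

Each support has probability at least $2^{-n}$. The theorem therefore follows from (8) and the next lemma with $r=\ell$.

**Lemma 1.** *Let $1\le r\le\ell$, and let $K_0,\dots,K_r$ be disjoint $k$-sets. For either amplitude law in Theorem 1,*
$$\mathbb E\int\min_{0\le i\le r}p_i\ge C^{-n}\sigma^{r(m-k)_++2r}.$$

*Proof.* Put $d=\min(m,k)-2$, and let $\mathcal A$ be the event that
$$\det\Sigma_{K_i}\ge e^{-2n}\sigma^{2(m-d)}\quad\text{for all }i.$$
Both amplitude densities are bounded by a constant times the standard normal density. Hence $\|p_i\|_\infty\le C^n(\det\Sigma_{K_i})^{-1/2}$. On $\mathcal A$, this gives
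$$\min_ip_i\ge C^{-n}\sigma^{r(m-d)}\prod_ip_i .$$
Since $m-d=(m-k)_++2$, it remains to show that $\mathbb E[1_{\mathcal A}\int\prod_ip_i]\ge C^{-n}$.

Draw independent signals $x^i$ on $K_i$ and independent noise vectors $w^i$. Let $\psi$ be the density of $(w^0-w^i)_{i=1}^r$. Then
$$\int\prod_ip_i=\mathbb E_{x^0,\dots,x^r}\Psi,\qquad \Psi=\psi\big(\Phi(x^1-x^0),\dots,\Phi(x^r-x^0)\big).$$

Condition on the signals. Let $O_i$ consist of $d$ orthonormal columns supported on $K_i$ and orthogonal to $x^i$. These columns are orthogonal to all the signals, so the matrices $G_i=\Phi O_i$ are jointly independent of $\Psi$. Moreover,
$$\det\Sigma_{K_i}\ge\det(\sigma^2I+G_iG_i^T)\ge\sigma^{2(m-d)}\det(G_i^TG_i).$$
The variable $n^d\det(G_i^TG_i)$ is a product of independent chi-squared variables with $m,m-1,\dots,m-d+1$ degrees of freedom. Since $\mathbb E[1/\chi^2_j]=1/(j-2)$,
$$\mathbb E\det(G_i^TG_i)^{-1}\le n^d/d!\le e^n .$$
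By Markov's inequality, $\mathcal A$ contains an event of probability at least $1/2$ that is independent of $\Psi$. Thus $\mathbb E_\Phi[1_{\mathcal A}\Psi]\ge\frac12\mathbb E_\Phi\Psi$.

Finally, $\mathbb E_\Phi\Psi$ is the density at zero of a centered Gaussian vector in $\mathbb R^{rm}$. Its coordinates have variances $\|x^i-x^0\|^2/n+2\sigma^2$. With probability at least $1/2$ we have $\sum_i\|x^i\|^2\le8n$, and then all these variances are at most $10$. Hadamard's inequality gives $\mathbb E_\Phi\Psi\ge(20\pi)^{-rm/2}$ on that event. ∎

### B. Proof of Theorem 2

The first lemma shows that it suffices to find a subspace close to $x$.

**Lemma 2.** *If the set (4) errs on $x$, then $\|x_{K\setminus\hat K}\|\le C\operatorname{dist}(x,\hat L)$.*

*Proof.* Let $z$ be the projection of $x$ onto $\hat L$. By Cramer's rule and maximality of the volume, each functional not in $\hat K$ is a combination of those in $B_h$ with coefficients in $[-1,1]$. Thus
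$$|z_j|\le\sqrt\ell\,\|z_{B_h}\|\qquad\text{for all }j\notin\hat K\text{ and all }h.$$
Put $\delta=\frac12(\lambda/\ell-1+\alpha)$, which is positive by (2). An error means $|K\cap\hat K|<(1-\alpha)k$. Hence at least $\delta k$ of the disjoint sets $B_h$ miss $K$.

On these sets $x$ vanishes, so one of them satisfies $\|z_{B_h}\|^2\le\|x-z\|^2/(\delta k)$. It follows that $\|z_{K\setminus\hat K}\|\le\sqrt{\ell/\delta}\,\|x-z\|$. The triangle inequality completes the proof. ∎

For $x\in\mathcal S$, define
$$s_r(x)=\inf\big\{\|\Phi|_V\|:\ V=\operatorname{span}(u_1-x,\dots,u_r-x),\ u_i\in\mathcal S,\ \dim V=r\big\}.$$
This quantity is small when $x$ has $r$ independent sparse competitors.

**Lemma 3.** *If every $k$ columns of $\Phi$ are linearly independent, then*
$$s_\ell(x)\operatorname{dist}(x,\hat L)\le2\ell\,\tau\,(1+\|w\|/\tau)^2 .$$

*Proof.* Assume that $s=s_\ell(x)>0$. Consider the set
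$$\mathcal D=\Big\{\frac{u-x}{\|\Phi(u-x)\|+\tau}:u\in\mathcal S\Big\}.$$
It is bounded, because $\|\Phi u\|/\|u\|$ is bounded below on $\mathcal S\setminus\{0\}$. It spans $\mathbb R^n$, and $\|\Phi v\|\le1$ on it.

Choose $v_1,\dots,v_{\ell-1}\in\mathcal D$ whose $(\ell-1)$-dimensional volume is at least half the supremum. Let $V_0$ be their span, with $V_0=\{0\}$ if $\ell=1$.

Take any $v_\ell\in\mathcal D$ at distance $d>0$ from $V_0$. By the base-times-height formula, each $v_i$ is at distance at least $d/2$ from the span of the other $\ell-1$ vectors. A unit vector $\sum_ic_iv_i$ therefore has $|c_i|\le2/d$. This gives $s\le2\ell/d$.

Thus all of $\mathcal D$ lies within $2\ell/s$ of $V_0$. Let $L$ be an $\ell$-dimensional subspace containing $V_0$ and $x$. For every $u\in\mathcal S$,
$$\operatorname{dist}(u,L)\le\frac{2\ell}{s}\big(\|\Phi(u-x)\|+\tau\big)\le\frac{2\ell}s\Big(1+\frac{\|w\|}\tau\Big)\big(\|y-\Phi u\|+\tau\big).$$
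By (3), the last expression also bounds $\operatorname{dist}(u,\hat L)$. Take $u=x$. ∎

The next lemma is the main estimate. A net over the competitors $u_i$ would not suffice, because they can be arbitrarily large and almost dependent. We instead cover their span, and confine all ill-conditioning to a bounded number of parameters.

**Lemma 4.** *Fix $r\ge1$ and put $b=(r+r^2)2^r$. For every $\epsilon>0$, each of the following holds whenever the exponent of $\epsilon$ is positive. The constant $C$ may depend on $r$.*

*(a) For each $x\in\mathcal S$, $\ \mathbb P\{s_r(x)\le\epsilon\}\le C^n\epsilon^{r(m-k)-b}$.*

*(b) $\mathbb P\{\inf_{x\in\mathcal S}s_r(x)\le\epsilon\}\le C^n\epsilon^{rm-(r+1)k-b}$.*

*Proof.* It suffices to treat $\epsilon\le1/2$ and strict inequality in the events.

(a) Fix $k$-sets $U_i$ containing the supports of the $u_i$. There are at most $2^{rn}$ choices. Let the columns of $Q\in\mathbb R^{n\times r}$ be an orthonormal basis of $V$, and write $u_i-x=Q\pi_i$. The vectors $\pi_1,\dots,\pi_r$ form a basis of $\mathbb R^r$.

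Give coordinate $j$ the type $T(j)=\{i:j\notin U_i\}$. Row $j$ of $Q$ satisfies
$$\langle q_j,\pi_i\rangle=-x_j\qquad(i\in T(j)).$$
For each type $T$, let $H_T=\{\pi_i:i\in T\}^\perp$, which has dimension $r-|T|$. Let the columns of $O_T$ be an orthonormal basis of $H_T$. Let $g_T\perp H_T$ satisfy $\langle g_T,\pi_i\rangle=-1$ for $i\in T$. Each row then has an orthogonal decomposition
$$q_j=x_jg_{T(j)}+O_{T(j)}c_j .$$

Thus $Q$ is determined by three parameters.

- The matrix $Q'$ with rows $x_jg_{T(j)}$. It lies in a fixed linear space of dimension at most $r2^r$, and $\|Q'\|_F\le\sqrt r$.
- The vector $c=(c_j)_j$. It has $\sum_j(r-|T(j)|)=rk$ entries, and $\|c\|\le\sqrt r$.
- The matrices $O_T$. Together they have at most $r^22^r$ entries, all in $[-1,1]$.

For two such triples,
$$\|Q-\tilde Q\|_F\le\|Q'-\tilde Q'\|_F+\|c-\tilde c\|+\sqrt r\max_T\|O_T-\tilde O_T\| .$$
Hence the set of possible $Q$ contains an $\epsilon$-net of size at most $(C/\epsilon)^{rk+b}$.

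Suppose that $\|\Phi Q\|<\epsilon$, and let $Q_0$ be a net point within $\epsilon$ of $Q$. Put $\Phi'=\Phi(I-Q_0Q_0^T)$. Then $\|\Phi Q_0\|\le\epsilon+\epsilon(\|\Phi Q_0\|+\|\Phi'\|)$, so
$$\|\Phi Q_0\|\le2\epsilon(1+\|\Phi'\|). \tag{9}$$

For fixed $Q_0$, the matrix $\Phi Q_0$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $\Phi'$. Bounding its density gives $\mathbb P\{\|\Phi Q_0\|\le t\}\le(Ct)^{rm}$. The standard bound $\mathbb P\{\|\Phi\|>2+t\}\le e^{-nt^2/2}$ gives $\mathbb E(1+\|\Phi'\|)^{rm}\le C^n$. So (9) has probability at most $C^n\epsilon^{rm}$. A union bound proves (a).

(b) Also fix a $k$-set $U_0$ containing the support of $x$. Set $u_0=x$ and $\pi_0=0$, and let types be subsets of $\{0,\dots,r\}$. Now $q_j$ lies in
$$H_{T(j)}=\{\pi_i-\pi_{i'}:i,i'\in T(j)\}^\perp .$$
This space has dimension $\min\{r,\ r+1-|T(j)|\}$. These dimensions sum to at most $(r+1)k$. Repeat the argument with $Q'=0$. ∎

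To prove Theorem 2, put $D=\ell(m-k)-b$. By Lemmas 2 and 3, an error implies, almost surely, that
$$s_\ell(x)\le C\,\gamma(\alpha,x)^{-1/2}\Big(1+\frac{\|w\|}{\sigma\sqrt n}\Big)^2 .$$
Condition on $w$ and apply Lemma 4(a). The Gaussian moment bound $\mathbb E(1+\|w\|/(\sigma\sqrt n))^{2D}\le C^n$ completes the proof. ∎

### C. Proof of Theorem 3

On $\mathcal B$ we have $\gamma(\alpha,x)\ge\alpha k/(n\sigma^2)$. Formula (5) follows from Theorems 1 and 2, using the trivial bound $E\ge0$ when $\rho\le\Omega$.

Now let $\lambda=1$ and $\rho>\Omega$. Let $\hat K$ be the ML estimate and $u$ its least-squares fit. Then $\|\Phi(u-x)\|\le2\|w\|$. If ML errs, then $\|u-x\|\ge\sqrt{\alpha k}$, so $s_1(x)\le2\|w\|/\sqrt{\alpha k}$. Lemma 4(a) gives $P_e\le C^n\sigma^{m-k-O(1)}$.

For the reverse bound, take disjoint supports $K_0,K_1$ with amplitudes uniform on $[1,2]$. Let $\mathbb P_0,\mathbb P_1$ be the resulting laws of $(\Phi,y)$, and let $\nu=\min(\mathbb P_0,\mathbb P_1)$. By Lemma 1, the mass of $\nu$ is at least $C^{-n}\sigma^{m-k+2}$.

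Put $\epsilon=\sigma^{3/4}$. Let $\mathcal W$ be the event that $\hat K$ succeeds for both supports. Let $\mathcal Z$ be the event that some $x'\in\mathcal B$ with support $K_1$ has $\|y-\Phi x'\|\le\epsilon\sqrt n$. Chernoff's bound gives
$$\mathbb P\{\|w\|>t\sqrt n\}\le2^{m/2}e^{-nt^2/(4\sigma^2)}. \tag{10}$$
Since $\nu\le\mathbb P_1$, the right side at $t=\epsilon$ bounds $\nu(\mathcal Z^c)$.

Work under $\mathbb P_0$, with true signal $x$. Suppose that $\mathcal W\cap\mathcal Z$ holds and $\|w\|\le\epsilon\sqrt n$. Since $|\hat K|=k$, both $K_0\setminus\hat K$ and $K_1\setminus\hat K$ have at least $(1-\alpha)k$ elements. Consider
$$z=c_1(x'-x)+c_2(u-x).$$
It equals $-(c_1+c_2)x$ on the first set and $c_1x'$ on the second. Hence
$$|c_1|+|c_2|\le\frac{3\|z\|}{\sqrt{(1-\alpha)k}},\qquad\|\Phi z\|\le2\epsilon\sqrt n\,(|c_1|+|c_2|).$$
So $x'-x$ and $u-x$ are independent, and $s_2(x)\le C\epsilon$. Lemma 4(a) and (10) now give
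$$\nu(\mathcal W)\le C^n\sigma^{\frac32(m-k)-O(1)}+2^{1+m/2}e^{-n/(4\sqrt\sigma)} .$$
For $\sigma$ below a constant and $n$ large, this is less than half the mass of $\nu$. Since $\nu(\mathcal W^c)\le2P_e$, we obtain $P_e\ge C^{-n}\sigma^{m-k+2}$. ∎

### D. Proof of Theorem 4

Suppose that $x^0,\dots,x^\ell\in\mathcal B$ have disjoint supports and $\|\Phi(x^i-x^0)\|\le R$. In (8), integrate out the directions orthogonal to these differences, and use $\|y-\Phi x^i\|^2\le2\|y-\Phi x^0\|^2+2R^2$ in the remaining ones. This gives
$$(\ell+1)P_e\ge2^{-\ell/2}e^{-R^2/\sigma^2}. \tag{11}$$

*Part (a).* By Lemma 4(b), there is a constant $\epsilon>0$ such that $\inf_xs_\ell(x)>\epsilon$ with probability at least $1-e^{-n}$. Let $\|w\|\le\tau=\eta\sqrt n$. By Lemmas 2 and 3, an error would imply $\sqrt{\alpha k}\le C\eta\sqrt n/\epsilon$. This is false for small $\eta$.

By (10), it follows that $E_{\rm fix}(\mathcal B)\ge\eta^2/(4\sigma^2)-1$. Conversely, fix an admissible matrix and $\ell+1$ disjoint supports. Averaging over signs gives a $\pm1$ signal on each support with $\|\Phi x^i\|^2\le2m$. Then (11) gives $E_{\rm fix}(\mathcal B)\le8/\sigma^2$.

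*Part (b).* We need the following property of arbitrary matrices.

**Lemma 5.** *Let $\ell\rho<(\ell+1)\Omega$ and $(3\ell+2)\Omega\le1$. For every real $m\times n$ matrix $\Phi$, there are vectors $u_0,\dots,u_\ell$ with $\Phi u_0=\dots=\Phi u_\ell$ whose supports are disjoint and have sizes between $k-C$ and $k$.*

*Proof.* Choose a constant $\delta>0$ such that $k'=\lfloor(1-\delta)k\rfloor$ satisfies $(\ell+1)k'>\ell m$. Call a set of indices independent if its columns are.

*Step 1.* We find disjoint sets $A_0,\dots,A_\ell,J$, with $|A_i|\le k'$ and $|J|\ge(\ell+1)k$, such that
$$\Phi_j\in F_i+H_i\qquad\text{for all }j\in J\text{ and all }i. \tag{12}$$
Here $F_i$ is the column span of $\Phi_{A_i}$, and $H_i=\bigcap_{h\ne i}F_h$.

Suppose first that there are $\ell+1$ disjoint independent sets of size $k'$. Choose them so that $W=\bigcap_iF_i$ has the smallest possible dimension, and let $J$ contain all other indices. We have $\dim W\ge(\ell+1)k'-\ell m>0$.

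Assume that (12) fails for some $j$ and $i$. Take a non-zero vector of $W$, and an index $j'\in A_i$ that appears in its expansion. Replace $j'$ by $j$. The set remains independent. Since $\Phi_j\notin F_i+H_i$, the new intersection is $\operatorname{span}(\Phi_{A_i\setminus\{j'\}})\cap H_i$. This is a proper subspace of $W$, a contradiction.

Suppose instead that no such $\ell+1$ sets exist. Discard a maximal family of disjoint independent $k'$-sets. It has at most $\ell$ members, and the remaining columns have rank less than $k'$. Let $A_0$ be a basis of them, $A_1$ a basis of what is then left, and so on through $A_\ell$. The remaining set $J$ has at least $n-(2\ell+1)k\ge(\ell+1)k$ elements. Its columns lie in every $F_i$, so (12) holds.

*Step 2.* Choose disjoint $k$-sets $J_0,\dots,J_\ell\subset J$, and give $A_i\cup J_i$ the color $i$. Call a vector supported on colored indices a *collision* if its $\ell+1$ color parts have the same image under $\Phi$.

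Collisions form a linear space. By taking generic combinations, any union of their supports is again the support of a collision. By (12), each $j\in\bigcup_iJ_i$ gives a collision with support $\{j\}\cup S_j$, where $S_j\subset\bigcup_iA_i$. Thus, for every $T\subset\bigcup_iJ_i$, there is a collision with support
$$S(T)=T\cup\bigcup_{j\in T}S_j .$$

*Step 3.* It remains to balance the colors. Put $t=\lceil(\ell+1)/\delta\rceil$. Build a set $T_0$ by repeatedly adding an index $j$ whose set $S_j$ has at least $t$ elements not yet covered. This stops with $|T_0|\le\delta k$. After that, adding one index to any $T\supset T_0$ enlarges $S(T)$ by at most $t$ elements.

For $v\in\{0,\dots,k\}^{\ell+1}$, let $T(v)$ be the union of $T_0$ and the first $v_i$ elements of each $J_i$. Let $g_i(v)$ count the elements of color $i$ in $S(T(v))$. Each $g_i$ is non-decreasing in each coordinate, with increments at most $t$. Also,
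$$g_i(v)\le k'+\delta k\le k\ \text{ if }v_i=0,\qquad g_i(v)\ge k\ \text{ if }v_i=k .$$

Extend the $g_i$ to $[0,k]^{\ell+1}$ by multilinear interpolation on unit cells. The Poincaré–Miranda theorem [17] states that continuous functions satisfying these inequalities on opposite faces of a cube all equal $k$ at a common point. Let $v$ be the lowest corner of a cell containing such a point. Then $k-(\ell+1)t\le g_i(v)\le k$ for every $i$.

The color parts of a collision with support $S(T(v))$ are the required vectors. ∎

Multiply these vectors by a common factor so that all their non-zero entries have magnitude at least $1$. At least $n/2$ columns are unused. By admissibility, at most $n/4$ columns have squared norm above $8$. Pad each $u_i$ to support size exactly $k$ with at most $C$ ones, placed on distinct unused columns of squared norm at most $8$.

The resulting signals lie in $\mathcal B$, have disjoint supports, and satisfy $\|\Phi(x^i-x^0)\|\le C$. Inequality (11) proves part (b). ∎

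### E. Proof of Theorem 5

*Achievability.* Assume $\rho>\Omega$, since otherwise there is nothing to prove. Let $a=\lceil\alpha k\rceil$ and $p=\min\{a-1,\ \ell(m-k)-b\}$. Theorem 2, together with the trivial bound $1$ when $\gamma<1$, gives
$$P_e\le C^n\,\mathbb E\,\gamma(\alpha,x)^{-p/2}\le C^n\binom ka\sigma^p\,\mathbb E(n/\chi_a^2)^{p/2}.$$
We have $\mathbb E(n/\chi_a^2)^{(a-1)/2}=(n/2)^{(a-1)/2}\sqrt\pi/\Gamma(a/2)\le C^n$. By Jensen's inequality, $P_e\le C^n\sigma^p$. This is the lower bound in (6).

*Small amplitudes.* Fix an admissible matrix, and let $p_A$ be the density of $\mathcal N(0,\Sigma_A)$. Put $a'=\lfloor\alpha k\rfloor+1$, and fix a set $A$ of size $k-a'$. For every $k$-set $K\supset A$ we have $\Sigma_K\succeq\Sigma_A$, so
$$\frac{p_K(y)}{p_A(y)}\ge\Big(\frac{\det\Sigma_A}{\det\Sigma_K}\Big)^{1/2}\ge\Big(1+\frac{2m}{a'\sigma^2}\Big)^{-a'/2}\ge C^{-n}\sigma^{a'}.$$
By (2), every output omits at least $n-\lambda k>(\ell+1)\alpha k\ge a'$ indices. It therefore errs on some $K\supset A$. Integrating over $y$ gives $P_e\ge C^{-n}\sigma^{a'}$.

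This proves the bound by $\alpha\Omega$ in (7). A Gaussian matrix is admissible with probability at least $1/2$, so this bound and Theorem 1 complete the proof of (6).

*Competing supports.* Again fix an admissible matrix, and define
$$f(A)=\log\det(I+\sigma^{-2}\Phi_A^T\Phi_A)=\log\det(\sigma^{-2}\Sigma_A).$$
This function is non-decreasing and submodular, with $f(\emptyset)=0$. On $k$-sets it is at most $M=k\log\sigma^{-2}+Cn$.

Let $N=\lfloor1/\Omega\rfloor$. Choose disjoint $k$-sets $A_1,\dots,A_N$, each maximizing $f$ among the indices not yet used. The values $f(A_h)$ are non-increasing, and telescoping gives
$$\sum_{h=1}^{N-\ell}\sum_{i=1}^\ell\big(f(A_h)-f(A_{h+i})\big)\le\binom{\ell+1}2M .$$
So for some $h$, the sets $K_i=A_{h+i}$, $0\le i\le\ell$, satisfy
$$\sum_{i=1}^\ell\big(f(K_0)-f(K_i)\big)\le\binom{\ell+1}2\frac M{N-\ell}. \tag{13}$$

Let $U=\bigcup_iK_i$. The set $K_0$ maximizes $f$ among the $k$-subsets of $U$. Expanding the determinant in principal minors, of which those of order above $m$ vanish, gives
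$$e^{f(U)}\le2^n\max_{T\subset U,\ |T|\le m}e^{f(T)}.$$
By submodularity, every set $T$ has an element whose removal lowers $f$ by at most $f(T)/|T|$. Hence $f(T)\le\max\{1,|T|/k\}f(K_0)$ for $T\subset U$. It follows that
$$f(U)-f(K_0)\le(m-k)_+M/k+n. \tag{14}$$

Among the $\Sigma_{K_i}$, the matrix $\Sigma_{K_0}$ has the largest determinant. Bounding each quadratic form by the sum of all of them gives
$$\int\min_ip_{K_i}\ge\Big(\det\Sigma_{K_0}\cdot\det\sum_i\Sigma_{K_i}^{-1}\Big)^{-1/2}.$$
Put $R_i=\Sigma_U^{1/2}\Sigma_{K_i}^{-1}\Sigma_U^{1/2}\succeq I$. Subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices gives
$$\det\sum_iR_i\le\prod_i\det(I+R_i)\le2^{(\ell+1)m}\prod_i\det R_i .$$
Therefore
$$-2\log\int\min_ip_{K_i}\le\sum_{i=1}^\ell\big(f(U)-f(K_i)\big)+Cn .$$
Insert (13) and (14), and apply (8), recalling that each support has probability at least $2^{-n}$. This proves the remaining bound in (7). ∎
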